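# Openness with Linear Rate in Sobolev Spaces: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

By the Graves theorem and its converse, a strictly differentiable function is open with linear rate around a point exactly when its derivative there is onto. We determine how much weak differentiability the converse needs, for maps from a cube in $\mathbb R^n$, $n\ge2$, to $\mathbb R^m$. Let $k\ge1$ be an integer and $1\le p<\infty$. If $k\le n-2$ and $kp\le n-1$, then every continuous map on the closed cube becomes open with any prescribed linear rate after adding a continuous perturbation of arbitrarily small $W^{k,p}$ norm. The perturbation vanishes outside a set of arbitrarily small measure, and $m$ is unrestricted. For all other $k$ and $p$, a continuous $W^{k,p}$ map which is open with linear rate has a surjective derivative almost everywhere. We prove this alternative for derivatives in any rearrangement invariant space, where the dividing line is a Lorentz space. The construction comes from a general approximation theorem for set-valued maps.

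---

The theorems of Lyusternik [14] (1934) and Graves [9] (1950) draw conclusions about a nonlinear map from the surjectivity of its derivative. In 1996 Dontchev [7] showed that openness with linear rate is unaffected by perturbations with zero strict derivative, and deduced the following symmetric statement. Throughout, $B_a(x)$ is the closed ball of radius $a$ about $x$.

**Theorem 1.1.** (Graves theorem, symmetric form [7]). *Let $f$ be a function between Banach spaces which is strictly differentiable at $x_0$. Then $\nabla f(x_0)$ is onto if and only if there are $c>0$ and a neighborhood $U$ of $x_0$ such that*
$$B_{c\tau}(f(x))\subset f(B_\tau(x))\quad\text{whenever } B_\tau(x)\subset U. \tag{1}$$

When (1) holds we say that $f$ is *open in $U$ with constant $c$*. This property involves no derivative. Under the names of covering, linear openness and metric regularity, it has become the standard substitute for surjectivity of the derivative in nonsmooth analysis, see [6], [11].

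How much of that surjectivity does it retain? For a Lipschitz map between Euclidean spaces, Rademacher's theorem and (1) show that the derivative is onto almost everywhere. In particular, there cannot be more equations than unknowns. We ask the same question for continuous maps with weak derivatives, and find that either both conclusions hold or the maps satisfying (1) approximate every smooth map. In three variables, for example, both conclusions hold in $W^{1,p}$ for $p>2$. In $W^{1,2}$ the continuous maps satisfying (1) are dense, for every $c$ and every number of equations. The general result consists of Theorems 1.2 and 1.7.

Let $Q=(0,1)^n$. Euclidean norms and Lebesgue measure are denoted by $|\cdot|$. Let $X$ be a rearrangement invariant Banach function space on $Q$, such as a Lebesgue, Lorentz or Orlicz space [3]. We write $W^kX$ for the Banach space of maps whose weak derivatives of order at most $k$ belong to $X$, with norm $\sum_{|\alpha|\le k}\|\partial^\alpha f\|_X$. For maps into a Banach space, the derivatives are Bochner integrable and their pointwise norms are measured in $X$. The Lorentz space $L^{q,1}$ is defined by the finiteness of
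$$\|\varphi\|_{q,1}=\int_0^\infty|\{|\varphi|>\lambda\}|^{1/q}\,d\lambda .$$
Given $n\ge2$ and $k\ge1$, we always put
$$d=n-1,\qquad q=\max\{1,d/k\}.$$

We begin with the positive half of the answer, which is assembled from known arguments. The differentiability proof is that of Gehring and Lehto [8] and Väisälä [19]. For $k=1$ the Lorentz condition for differentiability is due to Onninen [15].

**Theorem 1.2.** *Let $n\ge2$, $k\ge1$ and $X\subset L^{q,1}$. Let $f:Q\to\mathbb R^m$ be a continuous open map in $W^kX$. Then $m\le n$ and $f$ is differentiable almost everywhere. If $f$ is open in $Q$ with constant $c$, then*
$$B_c(0)\subset\nabla f(x)(B_1(0))\quad\text{for almost every }x. \tag{2}$$

**Proof.** We may assume $k\le d$, so that $q=d/k$. We use two facts about functions $v$ on a $d$-dimensional cube.

- If $v,\nabla v\in L^{s,1}$ and $1\le s<d$, then $v\in L^{ds/(d-s),1}$, see [17].
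- If $v$ is continuous and $\nabla v\in L^{d,1}$, then $v$ is differentiable almost everywhere, with its weak gradient as derivative. Moreover, $\operatorname{diam}v(T)\le C\|1_T\nabla v\|_{d,1}$ for every subcube $T$, with $C$ independent of $T$, see [16], [12].

Jensen's inequality gives $\int_0^1\|\varphi(\cdot,t)\|_{q,1}\,dt\le\|\varphi\|_{q,1}$. Hence the restriction $v$ of $f$ to almost every slice $\{x_i=t\}$ belongs to $W^kL^{d/k,1}$. Applying the first fact $k-1$ times, we get $\nabla v\in L^{d,1}$.

For nonoverlapping cubes $T_j$ in such a slice, Minkowski's inequality gives
$$\sum_j\|1_{T_j}\nabla v\|_{d,1}^d\le\|\nabla v\|_{d,1}^d .$$
By the second fact, $f$ maps compact subsets of the slice to sets of finite Hausdorff measure $\mathcal H^d$. Choose a closed box $B\subset Q$ whose faces lie in such slices. The set $f(\operatorname{int}B)$ is nonempty, bounded and open, so its boundary has positive measure $\mathcal H^{m-1}$. That boundary lies in $f(\partial B)$. Therefore $m-1\le d$.

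Let $A$ be a Borel representative of the weak derivative. Let $e_r(x)$ be the supremum of $|f(x+z)-f(x)-A(x)z|/|z|$ over those $z$ with $0<|z|<r$ and $x+z\in Q$ which have at least one zero coordinate. By the second fact and Fubini's theorem, $e_r\to0$ almost everywhere as $r\to0$. The theorems of Egorov and Lusin give compact sets $E\subset Q$ of measure arbitrarily close to one on which this convergence is uniform and $A$ is continuous. Almost every $x\in E$ is a density point of $E$ on each coordinate line through $x$. Fix such an $x$ and $\delta\in(0,1)$.

For small $z\ne0$ we can choose $t_i^-<z_i<t_i^+$ within $\delta|z|$ of $z_i$ so that $x+t_i^\pm e_i\in E$. Let $\xi$ lie on the face $\xi_i=t_i^\pm$ of the box $\prod_i[t_i^-,t_i^+]$. Passing from $x$ to $x+t_i^\pm e_i$ and then to $x+\xi$, we obtain
$$f(x+\xi)=f(x)+A(x)\xi+o(|z|)=f(x)+A(x)z+O(\delta|z|)+o(|z|),$$
uniformly in $\xi$. Each component of $f$ is open, so it attains its extrema over a box on the boundary. The last expression therefore describes $f(x+z)$ as well. Since $\delta$ is arbitrary, $f$ is differentiable at $x$ with derivative $A(x)$.

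Finally, assume (1) and let $|y|\le c$. For small $\tau$ there is $\xi_\tau\in B_1(0)$ with $f(x+\tau\xi_\tau)=f(x)+\tau y$. Any cluster point $\xi$ as $\tau\to0$ satisfies $A(x)\xi=y$. This proves (2). □

It is known that differentiability can fail at the borderline, even for $W^{1,n-1}$ homeomorphisms when $n\ge3$ [5]. Those examples do not decide whether (1) restricts the weak derivative, or whether open Sobolev maps can raise dimension. We shall construct maps satisfying (1) in every space not covered by Theorem 1.2.

For $m>n$, no smooth approximation to such a map is open. We therefore work with set-valued maps, as in [7]. Each approximation is accompanied by a set-valued map which surrounds its graph and is open with linear rate. In one step we change the function near finitely many segments, and shrink the values of the set-valued map with an arbitrarily small loss of rate.

Let $P$ be a closed box in $\mathbb R^n$ and let $K$ be a nonempty compact convex subset of a Banach space $Y$. We give $P\times Y$ the metric $\max\{|x-x'|,\|y-y'\|\}$, write $\operatorname{haus}$ for the Hausdorff distance, and identify maps with their graphs. Let $F$ be a map from $P$ to the subsets of $K$ with compact graph.

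We call $F$ *$c$-open onto $K$* if for all $(x,y)\in F$ and $y'\in K$ there is $x'\in F^{-1}(y')$ with
$$c|x-x'|\le\|y-y'\| .$$
We call $F$ *star-shaped about* a continuous function $f:P\to K$ if each $F(x)$ contains $f(x)$ and contains, with any point $y$, the segment from $f(x)$ to $y$.

Let $\mathcal S$ be the space of $C^\infty$ maps from $\mathbb R^n$ to $Y$ whose range spans a finite-dimensional subspace. We shall assume that
$$K\text{ has nonempty interior, or } f\text{ is the restriction of a member of }\mathcal S. \tag{3}$$

A seminorm $N$ on $\mathcal S$ is called *thin* if the following holds. For every finite union $\Gamma$ of compact segments, every $w\in\mathcal S$ and every $\eta>0$, there is a smooth $\chi:\mathbb R^n\to[0,1]$ which equals $1$ near $\Gamma$, vanishes where $\operatorname{dist}(\cdot,\Gamma)\ge\eta$, and satisfies $N(\chi w)<\eta$. Segments may degenerate to points.

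The first lemma provides room to travel alongside $\Gamma$.

**Lemma 1.3.** *Let $\Gamma$ be a finite union of compact segments in $\mathbb R^n$, $n\ge3$. There are a unit vector $\omega$ and $\kappa\in(0,1)$ such that for all sufficiently small $r>0$ and all $p\in\Gamma$:*

(i) *$\kappa r\le\operatorname{dist}(p+r\omega,\Gamma)\le r$;*

(ii) *if $|x-p|=\operatorname{dist}(x,\Gamma)=r$, then $x$ can be joined to $p+r\omega$ by a path in $B_r(p)$ of length at most $4r$ on which $\operatorname{dist}(\cdot,\Gamma)\ge\kappa r$.*

**Proof.** For each pair of intersecting segments, equal or not, choose a hyperplane containing both. Take $\omega$ parallel to none of these hyperplanes. There is $\kappa_1\in(0,1)$ such that, if $p$ lies on a segment $e$, then $p+r\omega$ is at distance at least $\kappa_1r$ from every segment meeting $e$. For small $r$ it is at distance at least $r$ from the others. This proves (i) for any $\kappa\le\kappa_1$.

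Put $x'=p+r\omega$. For each segment $e$ choose a hyperplane containing $e$ and $x$, and another containing $e$ and $x'$. Comparing volumes, we find $z\in B_r(p)$ at distance at least $\beta r$ from all of them. Here $\beta\in(0,1)$ depends only on $n$ and the number of segments. For $0\le\lambda\le1$,
$$\operatorname{dist}(x+\lambda(z-x),\Gamma)\ge\max\{\kappa_1r-2\lambda r,\ \lambda\beta r\}\ge\kappa_1\beta r/4,$$
and the same holds with $x'$ in place of $x$. The broken line through $x,z,x'$ proves (ii) with $\kappa=\kappa_1\beta/4$. □

The next lemma is the induction step.

**Lemma 1.4.** *Let $n\ge3$ and let $N$ be thin. Let $F$ be $c$-open onto $K$ and star-shaped about $f$, and assume (3). Let $0<b<c$ and $\epsilon>0$. Then there are $\phi\in\mathcal S$, with compact support in $\operatorname{int}P$, and a map $\tilde F$ with compact graph such that $\tilde f=f+\phi$ takes values in $K$ and:*

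(i) *$N(\phi)<\epsilon$ and $|\operatorname{supp}\phi|<\epsilon$;*

(ii) *$\tilde F$ is star-shaped about $\tilde f$, $\tilde F(x)\subset B_\epsilon(\tilde f(x))$ for all $x$, and $\operatorname{haus}(F,\tilde F)\le\epsilon$;*

(iii) *$\tilde F$ is $b$-open onto $K$;*

(iv) *if all sets $F^{-1}(y)$, $y\in K$, are connected, then so are all sets $\tilde F^{-1}(y)$.*

**Proof.** Since $\epsilon$ is arbitrary, we may rescale the norm of $Y$ and assume $b<c=1$. Put $\delta=\epsilon/25$. Choose $h\in(0,\delta]$ such that
$$\|f(x)-f(x')\|\le\delta\quad\text{whenever }|x-x'|\le10h. \tag{4}$$
Then choose an integer $J\ge1$ and a number $\eta>0$ with
$$\operatorname{diam}K\le Jh,\qquad 3J\eta\le h,\qquad b(h+3\eta)<h-\eta. \tag{5}$$

*Step 1: the function $\tilde f$.* Choose a finite set $V\subset\operatorname{int}P\times K$ of *vertices* $v=(x_v,y_v)$ with $\operatorname{haus}(V,F)\le\eta$. As $n\ge3$, we can arrange that the points $x_v$ are distinct, no three are collinear and no four are coplanar.

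Call two vertices *adjacent* if their distance is at most $2h$. In particular, each vertex is adjacent to itself. For adjacent $v,v'$ call $[x_v,x_{v'}]$ an *edge*, and let $\Gamma$ be the union of the edges. Distinct edges meet only at common endpoints. Hence there is a continuous $g_0:\Gamma\to K$ which is affine on each edge and satisfies $g_0(x_v)=y_v$.

There is $w\in\mathcal S$ such that $g=f+w$ maps $P$ into $K$ and
$$\|g-g_0\|\le h\quad\text{on }\Gamma. \tag{6}$$
Indeed, combining values of $g_0$ by a fine smooth partition of unity gives $g_1\in\mathcal S$ which maps $P$ into $K$ and is as close as we wish to $g_0$ on $\Gamma$. If $f\in\mathcal S$, take $w=g_1-f$. Otherwise $K$ has interior, so $Y$ is finite-dimensional. In that case contract $g_1$ slightly toward an interior point of $K$ and subtract a sufficiently close smooth approximation of $f$.

Take $\omega,\kappa$ from Lemma 1.3. Choose $r_0\in(0,h]$ so small that the lemma applies for $r\le r_0$, the closed $r_0$-neighborhood of $\Gamma$ lies in $\operatorname{int}P$ and has measure less than $\epsilon$, and
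$$\|g(x)-g(x')\|\le h\quad\text{whenever }|x-x'|\le r_0. \tag{7}$$

Using thinness, choose successively smooth functions $\chi_1,\dots,\chi_J$ with values in $[0,1]$ and radii $r_0>r_1>\dots>r_{J-1}>r_J=0$ such that $N(\chi_iw)<\epsilon$ and
$$\chi_i=0\ \text{ where }\operatorname{dist}(\cdot,\Gamma)\ge\kappa r_{i-1},\qquad \chi_i=1\ \text{ where }\operatorname{dist}(\cdot,\Gamma)\le r_i .$$
Put
$$\chi=\frac1J\sum_{i=1}^J\chi_i,\qquad \phi=\chi w,\qquad \tilde f=f+\phi=(1-\chi)f+\chi g .$$
Then $\tilde f$ takes values in $K$, $\tilde f=g$ on $\Gamma$, and (i) holds.

Let $\theta:[0,r_0]\to[0,1]$ be the decreasing piecewise affine homeomorphism with $\theta(r_i)=i/J$. We have
$$|\chi(z)-\theta(r)|\le1/J\quad\text{whenever }\kappa r\le\operatorname{dist}(z,\Gamma)\le r\le r_0. \tag{8}$$
Indeed, if $r_i\le r\le r_{i-1}$, then $\chi_j(z)=1$ for $j<i$ and $\chi_j(z)=0$ for $j>i$. Thus both $\chi(z)$ and $\theta(r)$ lie in $[(i-1)/J,i/J]$.

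*Step 2: every $x\in P$ can be joined to some $x_v$ by a path in $P$ of length at most $9h$ on which $\|\tilde f-y_v\|\le8\delta$.*

Let $p$ be a point of $\Gamma$ nearest to $x$. Since $(x,f(x))\in F$, we have $|x-p|\le\eta$. Put
$$r=\min\{|x-p|,r_0\},\qquad t=\theta(r).$$
Let $a$ be a vertex of an edge containing $p$, and let $(x^*,y^*)\in F$ be within $\eta$ of $a$. Define
$$y(s)=f(x^*)+s\,(y^*-f(x^*)),\qquad 0\le s\le1 .$$

Since $F$ is star-shaped, $(x^*,y(s))\in F$. Hence there are vertices $v_0,\dots,v_J$, with $v_J=a$, such that $v_i$ is within $\eta$ of $(x^*,y(i/J))$. By (5), consecutive ones are adjacent. Let $\sigma:[0,1]\to\Gamma$ be the piecewise affine path with $\sigma(i/J)=x_{v_i}$. Its length is at most $2J\eta\le h$, and
$$\|g_0(\sigma(s))-y(s)\|\le\eta. \tag{9}$$

The required path has five pieces, some of which may be trivial.

(a) If $|x-p|>r_0$, go straight toward $p$ until the distance to $p$ is $r_0$.

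(b) Go to $p+r\omega$ by Lemma 1.3 (ii).

(c) Go parallel to the edge to $x_a+r\omega=\sigma(1)+\theta^{-1}(t)\omega$.

(d) Follow $\sigma(s)+\theta^{-1}(\tau)\omega$ as $(s,\tau)$ runs along the arc $\{s\tau=t\}$ of the unit square from $(1,t)$ to $(t,1)$. For $t=0$ this arc consists of two sides of the square. This piece ends at $\sigma(t)$.

(e) Follow $\sigma(s)$ as $s$ decreases from $t$ to the largest number $i/J\le t$, and put $v=v_i$.

Both $s$ and $\tau$ are monotone in (d). The total length is therefore at most $\eta+4r_0+2h+h+r_0\le9h$. The path ends within $\eta$ of $x^*$, so $\|f-f(x^*)\|\le\delta$ on it by (4).

On piece (a) we have $t=0$ and $\tilde f=f$, so $\|\tilde f-y(t)\|\le\delta$. To a point $z$ of (b) or (c) assign the parameter $s=1$. The points of (d) and (e) already have a parameter $s$. On these four pieces,
$$\|g(z)-y(s)\|\le5h,\qquad |\chi(z)s-t|\le1/J. \tag{10}$$
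The first inequality follows from (6), (7) and (9), together with the bound $\|g_0-y(1)\|\le2h+\eta$ on the edge through $p$. The second follows from Lemma 1.3 and (8) on (b)–(d), and from $\chi=1$ on (e).

Now $y(\chi s)=(1-\chi)f(x^*)+\chi y(s)$. Hence (10) gives
$$\|\tilde f(z)-y(t)\|\le\max\{\delta,5h\}+\frac{\operatorname{diam}K}{J}\le6\delta .$$
Since $\|y(t)-y_v\|\le h+\eta\le2\delta$, Step 2 is proved.

*Step 3: the map $\tilde F$.* Let $\ell_v(x)$ be the infimum of the lengths of paths from $x$ to $x_v$ in the compact set $\{z\in P:\|\tilde f(z)-y_v\|\le8\delta\}$, with $\inf\emptyset=\infty$. By the Arzelà–Ascoli theorem, $\ell_v$ is lower semicontinuous and the infimum is attained when finite. Define
$$E_v=\{(x,y)\in P\times K:\ \ell_v(x)\le9h,\ \ \|y-y_v\|+b\,\ell_v(x)\le17\delta\},\qquad \tilde F=\bigcup_{v\in V}E_v .$$
These sets are compact.

If $\ell_v(x)\le9h$, then $E_v(x)$ is the intersection of $K$ with a ball about $y_v$ of radius between $8\delta$ and $17\delta$. It is thus convex, contains $\tilde f(x)$, and lies in $B_{25\delta}(\tilde f(x))$. By Step 2, every $x$ has such a $v$. Also $v\in E_v$, and $E_v$ lies within $17\delta$ of $v$, so $\operatorname{haus}(F,\tilde F)\le18\delta$. This proves (ii).

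For adjacent $v,v'$, (6) gives $\|\tilde f-y_{v'}\|\le3h$ on their edge. Consequently
$$\ell_{v'}(z)\le|z-x_{v'}|\le2h\quad\text{for }z\in[x_v,x_{v'}]. \tag{11}$$

*Step 4: the rate.* Let $y'\in K$ and $v\in V$ satisfy $\|y'-y_v\|\ge h$. We claim that some adjacent vertex $v'$ satisfies
$$\|y'-y_{v'}\|+b\,|x_v-x_{v'}|<\|y'-y_v\|. \tag{12}$$
Let $y_1$ be the point of the segment $[y_v,y']$ at distance $h$ from $y_v$. Take a point of $F$ within $\eta$ of $v$. Since $F$ is $1$-open, there is $x_1\in F^{-1}(y_1)$ with $|x_1-x_v|\le h+2\eta$. Let $v'$ be within $\eta$ of $(x_1,y_1)$. Then
$$|x_v-x_{v'}|\le h+3\eta,\qquad \|y_v-y_{v'}\|\le h+\eta,\qquad \|y'-y_{v'}\|\le\|y'-y_v\|-h+\eta .$$
The claim follows from (5).

Now let $(x,y)\in E_v$ and $y'\in K$. Go from $x$ to $x_v$ by a path realizing $\ell_v(x)$. Continue along edges supplied by (12) until a vertex $\bar v$ with $\|y'-y_{\bar v}\|<h$ is reached. This happens because $V$ is finite and (12) is strict. Parametrize the whole path $\gamma$ by arc length.

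For each parameter $s$ there is a vertex $v'$ with $\ell_{v'}(\gamma(s))\le9h$ and
$$\|y'-y_{v'}\|+b\,\ell_{v'}(\gamma(s))\le17\delta+\|y-y'\|-bs. \tag{13}$$
On the initial part take $v'=v$. On each edge take its terminal vertex and use (11), (12) and induction.

If $\gamma$ has length at least $s_0=\|y-y'\|/b$, then $\gamma(s_0)\in\tilde F^{-1}(y')$ by (13). Otherwise its endpoint $x_{\bar v}$, which belongs to $\tilde F^{-1}(y')$, is within $s_0$ of $x$. This proves (iii).

*Step 5: connectedness.* Fix $y\in K$. Taking $y'=y$ in (13), we see that every point of $\tilde F^{-1}(y)$ is joined within that set to some $x_{\bar v}$ with $\|y-y_{\bar v}\|<h$.

Let $W$ be the set of vertices within $\eta$ of $F^{-1}(y)\times\{y\}$. The construction in Step 4, with $y_1=y$, shows that each such $\bar v$ is adjacent to a member of $W$. The closed $\eta$-balls about the members of $W$ cover $F^{-1}(y)\times\{y\}$, and each of them meets it. If this set is connected, any two members of $W$ are therefore linked by a chain of adjacent members of $W$. By (11), every edge with a vertex in $W$ lies in $\tilde F^{-1}(y)$. This proves (iv). □

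Iterating the lemma gives the general theorem.

**Theorem 1.5.** *Let $n\ge3$ and let $N$ be thin. Let $F$ have compact graph, be $c$-open onto $K$, and be star-shaped about a continuous function $u:P\to K$. Assume that $K$ has nonempty interior or that $u\in\mathcal S$. Then for $0<b<c$ and $\epsilon>0$ there is a continuous function $f:P\to K$ such that:*

(i) *$f$ is $b$-open onto $K$ and $\operatorname{haus}(f,F)\le\epsilon$;*

(ii) *$f=u+\sum_j\phi_j$ uniformly on $P$, where the $\phi_j\in\mathcal S$ have compact support in $\operatorname{int}P$, $\sum_jN(\phi_j)<\epsilon$ and $\sum_j|\operatorname{supp}\phi_j|<\epsilon$;*

(iii) *if all sets $F^{-1}(y)$ are connected, then so are all sets $f^{-1}(y)$.*

**Proof.** Fix numbers $c=c_0>c_1>\dots>b$, and put $f_0=u$, $F_0=F$. Given $f_j$ and $F_j$, choose $0<\epsilon_{j+1}\le2^{-j-2}\epsilon$ so that $\|f_j(x)-f_j(x')\|\le2^{-j}$ whenever $|x-x'|\le\epsilon_{j+1}$. Lemma 1.4, with $c_j,c_{j+1},\epsilon_{j+1}$ in place of $c,b,\epsilon$, gives $f_{j+1}=f_j+\phi_{j+1}$ and $F_{j+1}$. Condition (3) is preserved.

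For $j\ge1$, the point $(x,f_{j+1}(x))$ is within $\epsilon_{j+1}$ of some $(x',y')\in F_j$, and $\|y'-f_j(x')\|\le\epsilon_j$. Hence
$$\|f_{j+1}(x)-f_j(x)\|\le\epsilon_{j+1}+\epsilon_j+2^{-j}.$$
So $f_j$ converges uniformly to a continuous $f:P\to K$, and (ii) holds. The graphs $F_j$ converge to the graph of $f$ in the Hausdorff metric, whence $\operatorname{haus}(f,F)\le\epsilon$.

Given $x\in P$ and $y\in K$, choose $x_j\in F_j^{-1}(y)$ with
$$b\,|x-x_j|\le\|f_j(x)-y\|. \tag{14}$$
Any cluster point $x'$ satisfies $f(x')=y$ and $b|x-x'|\le\|f(x)-y\|$. This proves (i).

By (14), each point of $f^{-1}(y)$ is a limit of points of $F_j^{-1}(y)$. Conversely, all cluster points of such sequences lie in $f^{-1}(y)$. Thus $F_j^{-1}(y)\to f^{-1}(y)$ in the Hausdorff metric. A Hausdorff limit of compact connected sets is connected, which gives (iii). □

It remains to identify the thin Sobolev norms.

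**Lemma 1.6.** *If $X\not\subset L^{q,1}$, then $k\le n-2$, and $N(w)=\|w|_Q\|_{W^kX}$ is thin.*

**Proof.** Since $X\subset L^1=L^{1,1}$, we have $q=d/k>1$, that is, $k\le n-2$. Take $\varphi\in X\setminus L^{q,1}$, with decreasing rearrangement $\varphi^*$. For $i\ge1$ put
$$b_i=\varphi^*(2^{-id}),\qquad a_i=2^{-ik}b_i .$$
Since $\|\varphi\|_{q,1}=q^{-1}\int_0^1t^{1/q-1}\varphi^*(t)\,dt\le2^k\sum_ia_i$, we have $\sum_ia_i=\infty$ and $b_i\uparrow\infty$.

Let $\Gamma$ be a finite union of segments. Its $r$-neighborhood has measure at most $Cr^d$ for $r\le1$. Let $\Psi$ equal $b_i$ on the shell
$$S_i=\{2^{-i-1}<\operatorname{dist}(\cdot,\Gamma)\le2^{-i}\},$$
and zero elsewhere. If $i$ is the first index with $b_i>\lambda$, then
$$|\{\Psi>\lambda\}|\le C2^{-id}\le C|\{|\varphi|>\lambda\}| .$$
Dilations are bounded on rearrangement invariant spaces [3], so $\Psi|_Q\in X$.

By mollification, choose smooth $\zeta_i:\mathbb R^n\to[0,1]$ which equal $1$ where $\operatorname{dist}(\cdot,\Gamma)\le2^{-i-1}$ and $0$ where $\operatorname{dist}(\cdot,\Gamma)\ge2^{-i}$. We can arrange that their derivatives vanish outside $S_i$ and satisfy $|\partial^\alpha\zeta_i|\le C_\alpha2^{i|\alpha|}$. Put
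$$M=\sum_{i=i_0}^{i_1}a_i,\qquad \chi=\frac1M\sum_{i=i_0}^{i_1}a_i\zeta_i .$$
Then $0\le\chi\le1$, $\chi=1$ near $\Gamma$, and $\chi=0$ where $\operatorname{dist}(\cdot,\Gamma)\ge2^{-i_0}$. Almost everywhere we have $\chi\le\Psi/b_{i_0}$ and, since the shells are disjoint, $|\partial^\alpha\chi|\le C_\alpha\Psi/M$ for $1\le|\alpha|\le k$. Hence
$$N(\chi w)\le C_w\,\|\Psi|_Q\|_X\,\bigl(b_{i_0}^{-1}+M^{-1}\bigr).$$
Choose first $i_0$ and then $i_1$ large. □

We can now prove the main result. Its hypothesis is the exact negation of the hypothesis on $X$ in Theorem 1.2.

**Theorem 1.7.** *Let $n\ge2$, $k\ge1$ and $X\not\subset L^{q,1}$. Let $m\ge1$, let $u:\overline Q\to\mathbb R^m$ be continuous, and let $c,\epsilon>0$. Then there is a continuous $g:\overline Q\to\mathbb R^m$ with*
$$\|g\|_{W^kX}<\epsilon,\qquad |\{g\ne0\}|<\epsilon,$$
*such that $u+g$ is open in $Q$ with constant $c$.*

**Proof.** By Lemma 1.6, $n\ge3$ and the seminorm $N$ defined there is thin. We may assume $(2c+1)\epsilon\le c$. Extend $u$ continuously to $P=[0,2]\times[0,1]^{n-1}$, and put
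$$R=\max_P|u|,\qquad K=B_{R+4c}(0),\qquad F(x)=B_{R+2cx_1}(0).$$
The map $F$ has compact graph and is star-shaped about $u$. It is $2c$-open onto $K$: given $y\in F(x)$ and $y'\in K$, increase $x_1$ by $\min\{|y-y'|/(2c),\,2-x_1\}$.

Apply Theorem 1.5 with $b=c$, and put $g=f-u$ on $\overline Q$. The series for $g$ converges uniformly, and absolutely in $W^kX$. This gives the two estimates.

Let $B_\tau(x)\subset Q$, so that $\tau<1/2$ and $x_1<1$. Since $\operatorname{haus}(f,F)\le\epsilon$,
$$|f(x)|\le R+2c(1+\epsilon)+\epsilon\le R+3c .$$
Hence $B_{c\tau}(f(x))\subset K$. As $f$ is $c$-open onto $K$, (1) follows. □

For the classical spaces, Theorems 1.2 and 1.7 take the following form.

**Corollary 1.8.** *Let $n\ge2$, $k\ge1$ and $1\le p<\infty$. The following are equivalent:*

(i) *$k\le n-2$ and $kp\le n-1$;*

(ii) *for all $m$ and $c>0$, the continuous maps in $W^{k,p}(Q,\mathbb R^m)$ which are open in $Q$ with constant $c$ are dense in that space;*

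(iii) *some continuous map in $W^{k,p}(Q,\mathbb R^{n+1})$ is open;*

(iv) *for some $m$, or equivalently for every $m$, there is a continuous map in $W^{k,p}(Q,\mathbb R^m)$ which is open in $Q$ with a positive constant and whose weak derivative vanishes on a set of positive measure.*

**Proof.** Condition (i) says that $q>1$ and $p\le q$, which is equivalent to $L^p\not\subset L^{q,1}$. If it holds, Theorem 1.7 with smooth $u$ gives (ii). With $u=0$ it gives (iii) and (iv), since $\nabla g=0$ almost everywhere on $\{g=0\}$. If (i) fails, Theorem 1.2 excludes (iii) and (iv), and therefore also (ii). □

A different initial map in Theorem 1.5 gives connected solution sets and allows infinite-dimensional targets.

**Theorem 1.9.** *Let $n\ge2$, $k\ge1$ and $X\not\subset L^{q,1}$. Let $K$ be a compact convex subset of a Banach space, $y_0\in K$, and $c,\epsilon>0$. There is a continuous map $f$ of $\overline Q$ onto $K$ such that $f=y_0$ on $\partial Q$, $\|f-y_0\|_{W^kX}<\epsilon$, every set $f^{-1}(y)$ is connected, and*
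$$\operatorname{haus}\bigl(f^{-1}(y),f^{-1}(y')\bigr)\le\|y-y'\|/c\quad\text{for all }y,y'\in K.$$

**Proof.** The constant map $F(x)=K$ on $P=\overline Q$ is $2c$-open onto $K$ and star-shaped about $u\equiv y_0$, and $F^{-1}(y)=\overline Q$. Apply Lemma 1.6 and Theorem 1.5 with $b=c$. □

The density statement has the same threshold for fractional orders.

**Theorem 1.10.** *Let $n\ge3$, $m\ge1$, $c>0$, $1<p<\infty$, and let $s>0$ be a noninteger. The continuous maps in $W^{s,p}(Q,\mathbb R^m)$ which are open in $Q$ with constant $c$ are dense in that space if and only if $sp\le n-1$.*

**Proof.** For an integer $l>s$, $W^{s,p}$ is the real interpolation space $(L^p,W^{l,p})_{s/l,p}$, see [18]. The functions $\zeta_i$ of Lemma 1.6 satisfy
$$\|\zeta_iw\|_{L^p}+2^{-il}\|\zeta_iw\|_{W^{l,p}}\le C2^{-id/p}.$$
If $sp\le d$, the discrete $J$-method of interpolation gives $\|\sum_ia_i\zeta_iw\|_{W^{s,p}}\le C(\sum_i|a_i|^p)^{1/p}$. For the average $\chi$ of $L$ consecutive $\zeta_i$ we obtain $\|\chi w\|_{W^{s,p}}\le CL^{1/p-1}$. Thus the norm is thin. The proof of Theorem 1.7, with smooth $u$, gives density.

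Let $sp>d$. Interpolating the Fubini inequalities for integer orders, and using $W^{s,p}\subset L^\infty$ in dimension $d$, we get for continuous $f$
$$\int_0^1\sup_{\{x_i=t\}}|f|^p\,dt\le C\|f\|_{W^{s,p}}^p .$$
Hence some closed box in $Q$ contains the central ball of radius $1/4$ and has $|f|\le C'\|f\|_{W^{s,p}}$ on its boundary. If $f$ is open with constant $c$, this bound holds throughout the box, while the image of the box contains a ball of radius $c/4$. So $\|f\|_{W^{s,p}}\ge c/(4C')$, and such maps cannot approximate zero. □

Theorem 1.7 complements the invariance theorem of [7]. Adding a function with zero strict derivative can neither create nor destroy openness with linear rate around a point. For $n\ge3$, adding a continuous function with small derivative in $L^{n-1}$ can create it everywhere, for any continuous map and at any rate. Once created, the property is stable in the sense of [6] and [7]. Thus the three-dimensional cube carries metrically regular systems of any number of equations which have arbitrarily small Dirichlet energy and whose solution sets have nearly full measure. We claim no modulus of continuity for these maps. The perturbation also cannot in general be uniformly small, as (1) shows.

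The closest earlier constructions are of three kinds. Open maps with connected fibers from manifolds of dimension at least three onto spaces of higher dimension go back to Anderson [1] and Keldysh [13], and were developed by Wilson [22] and Walsh [20]. The idea of threading disjoint thin tubes through the domain belongs to that tradition, whose results are topological and give no control of derivatives. For convex targets, Theorem 1.9 obtains such maps with a linear rate and with Sobolev estimates. By Theorem 1.2, applied on a small cube in the preimage of the interior of $K$, its condition on $X$ is necessary when $K$ is a convex body in $\mathbb R^m$ with $m>n$.

Continuous Sobolev surjections onto large spaces were constructed by Hajłasz and Tyson [10] in $W^{1,n}$, and by Wildrick and Zürcher [21] in the Lorentz scale. Their use of cheap cutoffs around points is the model for Lemma 1.6. They do not obtain open maps. Openness calls for cutoffs around segments, which lowers the critical exponent from $n$ to $n-1$. It also requires control of all the intermediate values that these cutoffs create, which is the purpose of Step 2 of Lemma 1.4.

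Finally, property (1) has been studied in Euclidean spaces under the name co-Lipschitz. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [2] proved that continuous co-Lipschitz maps of the plane to itself have discrete fibers. Csörnyei [4] found a Lipschitz and co-Lipschitz map from $\mathbb R^3$ to $\mathbb R^2$ with a fiber containing a plane. Her map, like every Lipschitz example, satisfies (2). Theorems 1.2 and 1.7 identify exactly the spaces $W^kX$ in which (2) must hold.

## References

[1] R. D. Anderson: Open mappings of compact continua, Proc. Nat. Acad. Sci. U.S.A. 42 (1956) 347–349.

[2] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman: Affine approximation of Lipschitz functions and nonlinear quotients, Geom. Funct. Anal. 9 (1999) 1092–1127.

[3] C. Bennett, R. Sharpley: Interpolation of Operators, Academic Press, Boston 1988.

[4] M. Csörnyei: Can one squash a space into the plane without squashing?, Geom. Funct. Anal. 11 (2001) 933–952.

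[5] M. Csörnyei, S. Hencl, J. Malý: Homeomorphisms in the Sobolev space $W^{1,n-1}$, J. Reine Angew. Math. 644 (2010) 221–235.

[6] A. V. Dmitruk, A. A. Milyutin, N. P. Osmolovskiĭ: The Lyusternik theorem and the theory of extremum, Uspekhi Mat. Nauk 35 (1980) 11–46.

[7] A. L. Dontchev: The Graves theorem revisited, J. Convex Anal. 3 (1996) 45–53.

[8] F. W. Gehring, O. Lehto: On the total differentiability of functions of a complex variable, Ann. Acad. Sci. Fenn. Ser. A I 272 (1959).

[9] L. M. Graves: Some mapping theorems, Duke Math. J. 17 (1950) 111–114.

[10] P. Hajłasz, J. T. Tyson: Sobolev Peano cubes, Michigan Math. J. 56 (2008) 687–702.

[11] A. D. Ioffe: Metric regularity. Theory and applications – a survey, arXiv:1505.07920.

[12] J. Kauhanen, P. Koskela, J. Malý: On functions with derivatives in a Lorentz space, Manuscripta Math. 100 (1999) 87–101.

[13] L. V. Keldysh: Transformation of monotone irreducible mappings into monotone open ones, and monotone open mappings of a cube which raise dimension (in Russian), Mat. Sbornik 43 (1957) 187–226.

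[14] L. A. Lyusternik: On the conditional extrema of functionals, Mat. Sbornik 41 (1934) 390–401.

[15] J. Onninen: Differentiability of monotone Sobolev functions, Real Anal. Exchange 26 (2000/01) 761–772.

[16] E. M. Stein: Editor's note: the differentiability of functions in $\mathbb R^n$, Ann. of Math. 113 (1981) 383–385.

[17] L. Tartar: Imbedding theorems of Sobolev spaces into Lorentz spaces, Boll. Unione Mat. Ital. (8) 1-B (1998) 479–500.

[18] H. Triebel: Interpolation Theory, Function Spaces, Differential Operators, North-Holland, Amsterdam 1978.

[19] J. Väisälä: Two new characterizations for quasiconformality, Ann. Acad. Sci. Fenn. Ser. A I 362 (1965).

[20] J. J. Walsh: Monotone and open mappings on manifolds. I, Trans. Amer. Math. Soc. 209 (1975) 419–432.

[21] K. Wildrick, T. Zürcher: Peano cubes with derivatives in a Lorentz space, Illinois J. Math. 53 (2009) 365–378.

[22] D. C. Wilson: Open mappings on manifolds and a counterexample to the Whyburn conjecture, Duke Math. J. 40 (1973) 705–716.
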